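\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Xo}{\mathbb{X}_0}
\newcommand{\hp}{h_{\mathrm p}}
\newcommand{\hv}{h_{\mathrm v}}
\newcommand{\hr}{h_{\mathrm r}}
\newcommand{\intr}{\operatorname{int}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\eop}{\hfill$\blacksquare$\medskip}
\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\title{\LARGE \bf Rhythmic neuromorphic control of linear mechanisms:\\ Global universality and undecidable stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
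A neuromorphic controller that fires a spike at each zero crossing of the angle is known to induce a unique, stable hybrid limit cycle in a linearized pendulum. This paper asks how representative this prototype is. We apply the same controller to passive linear mechanisms with finitely many, uniformly damped modes and a collocated sensor. If the acceleration impulse response is close to that of the pendulum in a weighted $L^1$ norm, one stable limit cycle attracts every solution that does not start at rest, whatever the number of modes. If only the velocity impulse responses are required to be close, the loop is universal. Given any compactly supported diffeomorphism of $\R^d$ and any trapping region, there is such a mechanism for which the inter-spike intervals of every solution not starting at rest converge exponentially to an orbit, in that region, of an arbitrarily $C^r$-small perturbation of the map. The number of modes depends on the map and on the accuracy. The loop may therefore have no limit cycle, any finite number of stable ones, or infinitely many that are all unstable. We finally prove that asymptotic stability of a limit cycle, local or global, is undecidable within a one-parameter family of mechanisms of fixed dimension.
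\end{abstract}

\section{Introduction}

Neuromorphic control aims to produce rhythmic motion from sparse events, by letting a simple neural circuit entrain the natural dynamics of a mechanical body. Its benchmark is the pendulum of \cite{schm}. Petri, Postoyan and Heemels \cite{pph} modeled a linearized version of this setup as a hybrid system, in which a fixed impulse is applied along the motion at each passage through the resting position. They proved that a hybrid limit cycle exists, is unique, and exponentially attracts all solutions not starting at rest. Related loops have been studied by describing functions \cite{med}, by transverse linearization \cite{wu}, and by a small-gain theorem for event sequences \cite{cec}.

The purpose of these works is to obtain systematic tools for bodies that are more complex than one pendulum. This raises three questions. Do the conclusions of \cite{pph} hold for every body that responds almost like a pendulum? If not, which behaviors can occur? And can any test separate the good cases from the others? The objective of this work is to answer these questions for passive linear mechanisms.

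We keep the controller of \cite{pph} and replace the pendulum by a mechanism with finitely many, uniformly damped modes and a collocated sensor (Sections \ref{s:pb} and \ref{s:model}). Its distance to the pendulum is measured by a weighted $L^1$ norm of the error in the impulse response. If the error in \emph{acceleration} is small, a unique, globally asymptotically stable limit cycle persists, with a margin independent of the number of modes (Section \ref{s:pers}). Our main result is that an arbitrarily small error in \emph{velocity} leaves room for arbitrary dynamics (Section \ref{s:univ}). Up to a $C^r$-small perturbation, the dynamics of any compactly supported diffeomorphism on any trapping region appears in the inter-spike intervals of a suitable mechanism, and it accounts for all solutions that do not start at rest. We deduce that existence, uniqueness and stability of the limit cycle can each fail, and that no algorithm decides its asymptotic stability (Section \ref{s:cons}).

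The spike train is the derivative of a relay signal, so the loop is also a relay feedback system. For such systems, local criteria \cite{astrom}, sufficient conditions for global stability \cite{gmd} and chaotic examples \cite{cook} are classical. Steep responses are known to produce many coexisting spike patterns \cite{klin}. Our construction borrows three ideas: computing with spike times \cite{maass}, emulating a network by time multiplexing a single delayed node \cite{stel,cai}, and realizing prescribed dynamics and jets on invariant manifolds \cite{pol,fm}. Those works design a nonlinearity, a network or time-varying gains. Here the only nonlinearity is the given zero-crossing detector, and the plant is linear, time-invariant, finite-dimensional and passive. Moreover, the multiplexing has to start by itself from every initial state. Undecidability of stability for polynomial vector fields is due to Korda \cite{korda} and to Shevchenko, Liu and Liu \cite{sll}. We prove a variant for maps, because we need the conclusion to survive unknown terms of high order.

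\section{Preliminaries}\label{s:prel}

We write $|\cdot|$ for the Euclidean norm, $\intr U$ for the interior of $U$, and $\mathbf 1$ for the vector of ones. Smooth means $C^\infty$, and a cutoff is a smooth function with values in $[0,1]$. The letters $C$ and $c$ in estimates denote positive constants that may change from line to line. We denote by $\mathbb F$ the field of real numbers that are algebraic over $\Q(\pi,e^\pi)$. Since $\pi$ and $e^\pi$ are algebraically independent \cite{nest}, arithmetic and comparisons in $\mathbb F$ can be carried out exactly by an algorithm.

Hybrid systems, their solutions and the hybrid basic conditions are as in \cite{gst}. All solutions considered are maximal. We use the following two results.

\emph{(F1)} \cite[Proposition 6.14]{gst} Suppose that the hybrid basic conditions hold and that solutions are complete. Given a compact set and a bound on hybrid time, every solution that starts close enough to the set is graphically as close as desired, up to that time, to a solution that starts in the set.

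\emph{(F2)} \cite{mat} For every recursively enumerable set $\mathcal S\subset\Z_{>0}$, there is an integer polynomial $Q$ in some number $m$ of variables such that $k\in\mathcal S$ if and only if $Q$ has a root $\nu\in\Z_{\ge0}^m$ with $\nu_m=k$.

\section{Problem statement}\label{s:pb}

Fix $\alpha\in(0,2)$ and let $\gamma:=\alpha/2$. A \emph{mechanism} is a system
\begin{equation}\label{e:mech}
\ddot q_i+\alpha\dot q_i+(\gamma^2+\omega_i^2)q_i=u,\qquad y=\sum_{i=1}^nc_iq_i,
\end{equation}
with distinct frequencies $\omega_i>0$ and weights $c_i>0$. In the coordinates $\sqrt{c_i}\,q_i$, the input and output vectors coincide. Thus the sensor is collocated with the actuator, and the system is passive from $u$ to $\dot y$. Its impulse response is
\begin{equation}\label{e:h}
h(t)=e^{-\gamma t}\sum_{i=1}^n\frac{c_i}{\omega_i}\sin(\omega_it).
\end{equation}
The linearized pendulum of \cite{pph} has $n=1$, $c_1=1$ and frequency $\omega_{\mathrm p}:=\sqrt{1-\gamma^2}$. We denote its impulse response by $\hp$ and define
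\[
\mathrm d_i:=\int_0^\infty e^{\gamma t/2}\,|h^{(i)}(t)-\hp^{(i)}(t)|\,dt,\qquad i\in\{1,2\}.
\]
In particular, $\mathrm d_1$ bounds every induced $L^p$ gain from the torque to the difference between the two velocities.

Whenever $y$ crosses zero, the controller applies an impulse of size $I>0$ in the direction of the crossing. Our goal is to determine the possible asymptotic behaviors of this loop when $\mathrm d_2$ is small, and when $\mathrm d_1$ is small.

\section{Hybrid model of closed-loop system}\label{s:model}

We first present the model, then express its solutions in terms of spike times, and finally formalize the objective.

\subsection{Hybrid model}

Let $x:=(q,\dot q,\sigma)\in\R^{2n}\times\{-1,1\}$. As in \cite{pph}, the flow and jump sets are
\[
\mathcal C:=\{\sigma y\ge0\},\qquad \mathcal D:=\{y=0,\ \sigma\dot y\le0\}.
\]
System $\mathcal H$ flows according to \eqref{e:mech} with $u=0$ and $\dot\sigma=0$, and jumps according to
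\[
x^+=(q,\ \dot q-I\sigma\mathbf 1,\ -\sigma).
\]
We let $\Xo:=\{x\in\mathcal C:(q,\dot q)\ne0\}$.

\begin{rem}
The jump map is that of \cite{pph} when $\dot y\ne0$. When $y=\dot y=0$, both signs are allowed in \cite{pph}, and we select $-\sigma$. For $n=1$ the models coincide on $\Xo$. For $n>1$, a solution that grazes $y=0$ may either jump or keep flowing, and our results cover both choices.
\end{rem}

\begin{prop}\label{p:basic}
System $\mathcal H$ satisfies the hybrid basic conditions, its solutions are complete, and $\Xo$ is forward invariant. The jump times of any solution in $\Xo$ form a strictly increasing, unbounded sequence.
\end{prop}

\pf The sets are closed and the maps are continuous. Flow is possible from $\mathcal C\setminus\mathcal D$, it is linear, and jumps land in $\mathcal C$, so solutions are complete. After a jump, $\sigma\dot y\ge I\sum_ic_i>0$, and flow cannot reach the origin. Hence $\Xo$ is forward invariant.

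If $\varphi$ and $\dot\varphi$ decay exponentially and $0\le\tau_0\le\tau_1\le\dots$, pairing consecutive terms gives
\begin{equation}\label{e:abel}
\Big|\sum_m(-1)^m\varphi(\tau_m)\Big|\le\int_0^\infty|\dot\varphi|
\end{equation}
for finite or convergent sums. The impulses alternate in sign, so each solution is bounded by \eqref{e:abel}. The lower bound on $\sigma\dot y$ then gives it a positive dwell time. Finally, if it stopped jumping, $e^{\gamma t}y$ would be a nonzero sum of sinusoids with constant sign on a half-line, which is impossible. \eop

\subsection{Solution expression}

By scaling the state, we take $I=1$. A change of the time unit multiplies $\gamma$ and the $\omega_i$ by a common factor and preserves the form \eqref{e:h}. The proofs use a unit equal or close to $\pi/\omega_{\mathrm p}$, and $\gamma$ then denotes the rescaled decay rate.

Consider a solution in $\Xo$. Let $t_0$ be one of its jump times, or its initial time if $y=0$ there. Let $t_1,t_2,\dots$ be the subsequent jump times, $\sigma_k=(-1)^k\sigma_0$ the value of $\sigma$ after $t_k$, and $T_k:=t_k-t_{k-1}$.

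A \emph{past} is a sequence $(t_k)_{k\le0}$ with $T_k\ge1/2$. It need not be the true history of the solution. The impulses $\sigma_k$ at the times $t_k$, $k\le0$, produce a state $(q,\dot q)$ just after $t_0$. The past is \emph{consistent} if $y=0$ in that state. If that state is at distance $\Delta$ from the actual one, we say that the solution is \emph{launched} from the past with \emph{mismatch} $\Delta$. Given a past, we define
\[
[\varphi]_k(s):=\sum_{m\ge0}(-1)^m\varphi(s+t_k-t_{k-m}),\qquad s\ge0.
\]
Let $Y_k(s)$ be the value that $\sigma_ky(t_k+s)$ would take if no spike followed $t_k$. By superposition, for $k\ge0$,
\begin{equation}\label{e:Y}
Y_k=[h]_k+R_k,\quad |R_k|+|\dot R_k|\le C_h\Delta e^{-\gamma(t_k-t_0)},
\end{equation}
where $C_h$ depends on the mechanism. The definitions of $\mathcal C$ and $\mathcal D$ give
\begin{equation}\label{e:first}
\begin{gathered}
Y_k(0)=Y_k(T_{k+1})=0,\qquad \dot Y_k(T_{k+1})\le0,\\
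Y_k\ge0\ \text{ on }[0,T_{k+1}].
\end{gathered}
\end{equation}

\subsection{Hybrid limit cycles and realized maps}

\begin{defn}
A \emph{hybrid limit cycle} $\mathcal O$ is the range of a periodic solution, as in \cite[Definition 1]{pph}. It is \emph{stable} if it is Lyapunov stable as a set. It is \emph{globally asymptotically stable on $\Xo$} if, in addition, all solutions in $\Xo$ converge to it.
\end{defn}

These properties can be read from the intervals.

\begin{lem}\label{l:state}
Consider a consistent past with periodic intervals $(\bar T_k)_{k\in\Z}$. Suppose that every solution launched from it with zero mismatch has $T_k=\bar T_k$ for all $k$. Then this solution defines a hybrid limit cycle $\mathcal O$, and the following holds.
\begin{enumerate}
\item[(i)] A solution with $T_k-\bar T_k\to0$ converges to $\mathcal O$ or $-\mathcal O$.
\item[(ii)] If launched solutions satisfy $\sup_k|T_k-\bar T_k|\to0$ uniformly as $\Delta\to0$, then $\mathcal O$ is stable.
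\item[(iii)] If $\mathcal O$ is stable and $N\in\Z_{>0}$, then along solutions that start close enough to $\mathcal O$, each block of $N$ consecutive intervals is as close as desired to a block of $(\bar T_k)$.
\end{enumerate}
\end{lem}

\pf We have $(q,\dot q)(t_k+s)=\sigma_k[\varphi]_k(s)+O(\Delta e^{-\gamma(t_k-t_0)})$, where $\varphi$ is the impulse response of the state. As $\varphi$ and $\dot\varphi$ decay exponentially, this proves periodicity and (i). Under the hypothesis of (ii), it also shows that launched solutions with small mismatch remain close to $\mathcal O$. By assumption, the only solutions that start on $\mathcal O$ are shifts of the periodic one. By (F1), a solution that starts near $\mathcal O$ follows such a shift for two periods, and is therefore launched with small mismatch at one of its jumps. This proves (ii). Applying (F1) at the start of each block gives (iii). \eop

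The next definition expresses that a given map describes the whole asymptotic behavior of the loop.

\begin{defn}\label{d:real}
Let $g$ be a diffeomorphism of $\R^d$ and $U$ a compact set with $g(U)\subset U$. System $\mathcal H$ \emph{realizes} $(g,U)$ if there are $N>d$, $\bar\tau\in\R^d$ and $\delta>0$ such that the readouts
\[
\xi_j:=\delta^{-1}\big((T_{jN-d+1},\dots,T_{jN})-\bar\tau\big),\qquad j\ge1,
\]
have the following properties.
\begin{enumerate}
\item[(i)] For every solution in $\Xo$, there are a choice of $t_0$ and a point $\xi\in U$ such that $|\xi_j-g^j(\xi)|=O(2^{-j})$.
\item[(ii)] For every $\xi\in g(U)$, some solution in $\Xo$ satisfies $\xi_j=g^j(\xi)$ for all $j\ge1$.
\item[(iii)] The hybrid limit cycles in $\Xo$, up to the symmetry $x\mapsto-x$, correspond one-to-one to the periodic orbits of $g$ in $U$. A cycle is stable if and only if its orbit is Lyapunov stable. The cycle of a fixed point is symmetric, and it attracts every solution whose orbit in (i) converges to that point.
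\end{enumerate}
\end{defn}

\section{Persistence of the hybrid limit cycle}\label{s:pers}

We first show that an output dominated by a pendulum can only fire at almost regular intervals. We then treat the case of small $\mathrm d_2$. Given $\beta>0$, let
\[
\hv(t):=\pi^{-1}e^{-\beta t}\sin(\pi t),\qquad\lambda:=e^{-\beta}.
\]
Then $P_k:=[\hv]_k$ is the motion of a virtual pendulum driven by the same spikes. We write $v_k:=\dot P_k(0)$.

\begin{lem}\label{l:capt}
There are $\eta_0,C_0>0$, depending only on $\beta$, with the following property. Suppose that $0<\eta\le\eta_0$ and, for all $s\ge0$,
\begin{equation}\label{e:capt}
\begin{gathered}
|Y_k(s)-P_k(s)|\le\eta,\\ Y_k(s)\ge P_k(s)-P_k(0)-\eta s.
\end{gathered}
\end{equation}
Then $v_{k+1}\ge1/3$. If also $v_k\ge1/3$, then $|T_{k+1}-1|\le C_0\eta$ and $\dot P_k<0$ on $[1-C_0\eta,1+C_0\eta]$.
\end{lem}

\pf Since $|P_k(0)|\le\eta$, we have $P_k=v_k\hv+O(\eta)$ in $C^1[0,\infty)$. Hence $Y_k(s)\ge v_k\hv(s)-C\eta s$ for all $s$, and $v_k\hv\ge-C\eta$ on $[0,T_{k+1}]$ by \eqref{e:first}.

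Let $v_k\ge1/3$. As $\hv(s)\ge cs(1-s)$ on $[0,1]$, the first inequality gives $\dot Y_k(0)>0$ and $T_{k+1}\ge1-C_0\eta$. The second gives $T_{k+1}\le1+C_0\eta$. Moreover $\dot P_k<0$ near $1$, because $\dot\hv(1)=-\lambda$.

If $v_k\le-1/3$, the second inequality gives $T_{k+1}\le C_0\eta$, so $\dot P_k(T_{k+1})<0$. If $|v_k|<1/3$, then $|\dot P_k|\le2/3$, because $|\dot\hv|\le1$ by dissipation of energy. In all cases, $v_{k+1}=1-\dot P_k(T_{k+1})\ge1/3$. \eop

Lemma \ref{l:capt} reduces the global problem to a small-gain estimate on the intervals, in the spirit of \cite{cec}.

\begin{thm}\label{t:pers}
There is $\varepsilon_0>0$, depending only on $\alpha$, such that for every mechanism with $\mathrm d_2\le\varepsilon_0$, system $\mathcal H$ has a unique hybrid limit cycle in $\Xo$. It has two jumps per period and is globally asymptotically stable on $\Xo$.
\end{thm}

\pf Take the time unit $\pi/\omega_{\mathrm p}$ and $\beta=\gamma$, so that $\hp=\hv$. By \eqref{e:abel}, $[h-\hv]_k$ and its derivative are $O(\varepsilon_0)$. Thus \eqref{e:capt} holds with $\eta=C\varepsilon_0$ once $R_k$ is small, and every solution eventually has $T_k=1+O(\varepsilon_0)$.

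The function $\tau\mapsto\sum_{m\ge1}(-1)^m\hv(m\tau)$ vanishes at $1$ with slope $\sum_mm\lambda^m>0$. By \eqref{e:abel}, the same sum with $h$ has a zero $\bar T=1+O(\varepsilon_0)$. The past with constant intervals $\bar T$ is consistent, and has $v_0=(1-\lambda)^{-1}+O(\varepsilon_0)$. Solutions launched from it with small mismatch therefore have $T_k=1+O(\varepsilon_0)$ for all $k$. The same holds for any solution, with some mismatch, if $t_0$ is chosen late enough.

Let $D_k:=T_k-\bar T$ and $\vartheta:=e^{-\gamma/8}$. By \eqref{e:Y}, \eqref{e:first} and the mean value theorem,
\[
\Big|\sum_{m\ge1}a_{k,m}(D_k+\dots+D_{k-m+1})\Big|\le CC_h\Delta\vartheta^k,
\]
where $a_{k,m}$ is a value of $(-1)^m\dot h$ at a point $m(1+O(\varepsilon_0))$. Since $|\dot h(t)-\dot\hv(t)|\le C\varepsilon_0e^{-\gamma t/2}$, we have $|a_{k,m}-\lambda^m|\le C\varepsilon_0\vartheta^{2m}$. With $\lambda^m$ in place of $a_{k,m}$, the sum equals $\frac{\lambda}{1-\lambda}\sum_{l\ge0}\lambda^lD_{k-l}$. Subtracting $\lambda$ times the same expression at $k-1$ yields
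\[
|D_k|\le C\varepsilon_0\sum_{l\ge0}\vartheta^{2l}|D_{k-l}|+CC_h\Delta\vartheta^k.
\]
As $D_k=0$ for $k\le0$, it follows that $|D_k|\le2CC_h\Delta\vartheta^k$ when $C\varepsilon_0\le(1-\vartheta)/2$. Lemma \ref{l:state} now gives a stable cycle $\mathcal O=-\mathcal O$ that attracts all solutions in $\Xo$, and is hence unique. \eop

\section{Global universality}\label{s:univ}

Throughout this section, we fix $\varepsilon>0$, $r\in\Z_{>0}$ and the following data. A single map corresponds to a constant family.

\emph{(A)} The maps $f_\theta$, $\theta\in[0,1]$, are diffeomorphisms of $\R^d$, smooth in $(\theta,\xi)$ and equal to the identity outside a common compact set. The set $U$ is nonempty and compact, and $f_\theta(U)\subset\intr U$ for all $\theta$.

We obtain more precise conclusions in a special case.

\emph{(P)} In addition, $\alpha\in\Q$, $0\in U$, $f_\theta(\xi)=\xi+O(|\xi|^2)$, and on a neighborhood of $U$ the map $f_\theta(\xi)$ is a polynomial in $(\theta,\xi)$ with rational coefficients.

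By Weierstrass approximation and a cutoff, we may always assume that $f_\theta(\xi)$ is a polynomial on a compact neighborhood $U^+$ of $U$ with $f_\theta(U^+)\subset\intr U$. We choose a time unit in $\pi\Q$ close to $\pi/\omega_{\mathrm p}$, and $\beta>\gamma$ close to $\gamma$, so that $\hv$ is at distance less than $\varepsilon/2$ from $\hp$ in the sense of $\mathrm d_1$. All estimates are uniform in $\theta$, which is often omitted.

We write $f$ as a program with one instruction per spike (Section \ref{ss:prog}), and encode the program in an ideal impulse response (Section \ref{ss:ideal}). We show that all solutions end up executing it (Section \ref{ss:exec}), and that mechanisms approximate the ideal response (Section \ref{ss:fin}). An invariant manifold argument then absorbs the approximation error (Section \ref{ss:main}).

\subsection{Programs}\label{ss:prog}

Fix a smooth $G\ge0$, supported in $[1,4]$, with $G\ge4$ on $[2,3]$. A \emph{program} is a list of $N$ instructions, repeated periodically. Each one constrains a real value $z_k$, in the presence of an error $|e_k|\le1/4$, in one of three ways.
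\begin{enumerate}
\item[(L)] $z_k=\sum_{l=1}^{N-2}b_lz_{k-l}+e_k$, with $b_l$ affine in $\theta$.
\item[(U)] $z_k=\phi(z_{k-1}+e_k)+e_k$, with $\phi$ smooth and bounded, and $|\phi'|\le1/3$.
\item[(T)] $z_k=z_{k-1}+G(z_k)+e_k$, and $z_k<1$ if $z_{k-1}\le1/4$.
\end{enumerate}
The $j$-th \emph{frame} is $Z_j:=(z_{(j-1)N+1},\dots,z_{jN})$, and $E_j$ is the corresponding vector of errors. Both are measured in the maximum norm. The \emph{output} of the frame is the vector $\Pi Z_j$ of its last $d$ entries, and its \emph{input} is $\Pi Z_{j-1}$.

\begin{lem}\label{l:prog}
For every large enough $N$, there are a program, a number $\bar e\in(0,1/4]$, a compact set $U^-\subset\intr U$, a closed ball $\mathbb B\supset U$ and a smooth map $\Psi:\mathbb B\times\R^N\to\R^N$ such that the following holds for errors $|E|\le\bar e$.
\begin{enumerate}
\item[(i)] Whatever the input, the output lies in $U^-$.
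\item[(ii)] For an input $\xi\in U$, the frame is $\Psi(\xi,E)$.
\item[(iii)] $\Pi\Psi(\cdot,0)=f$ on $\mathbb B$, $\Pi\Psi(\xi,E)=\xi$ near $\partial\mathbb B$, and $f$ is the identity outside $\mathbb B$.
\end{enumerate}
In case (P), $\Psi(0,0)=0$, the $b_l$ have rational coefficients, and each $\phi$ is a rational polynomial near $0$ with $\phi(0)=0$.
\end{lem}

\pf Instructions (L) and (U) can apply any bounded smooth function with bounded derivative to an earlier value, by copying and rescaling. In particular, they compute constants and squares on bounded sets. By polarization, they compute every polynomial in $\theta$ and in bounded earlier values. The program has three steps.

First, it copies each coordinate of the input $\xi$ and immediately applies (U) to the copy. After rescaling, this gives a vector $\xi'$ that ranges in a fixed cube and equals $\xi$ when $\xi\in U$. The input and its copies are not read again.

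Second, it computes a function of $\xi'$ with values in $[0,3]$, equal to $0$ on $U$ and to $3$ outside $U^+$. A smooth step composed with a polynomial that separates these sets in the cube will do. The program applies (T) to this value. The result cannot lie in $[2,3]$, where the right-hand side of (T) exceeds $3$. It is below $2$ only if $\xi'\in U^+$, and (T) is a plain copy if $\xi\in U$. A smooth step from $0$ to $1$ over $[2,3]$ turns the result into a flag $\iota\in\{0,1\}$.

Third, for a fixed $\xi_*\in U$, it computes $f(\xi'+\iota(\xi_*-\xi'))$, pads the frame with zeros, and copies the result into the last $d$ entries.

Errors change $\xi'$, the operand of (T), the binary flag and the output by $O(\bar e)$, uniformly in the input. The output is thus within $O(\bar e)$ of $f(U^+)$, which gives (i). Let $\Psi_0(\xi,E)$ be the smooth function obtained by treating (T) as a copy. Take a compactly supported cutoff $\chi_0$ equal to $1$ near $U$, a large ball $\mathbb B$, and
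\[
\Psi(\xi,E):=\Psi_0(\xi,\chi_0(\xi)E)+\big(0,\,f(\xi)-\Pi\Psi_0(\xi,0)\big).
\]
This gives (ii) and (iii). In case (P), take $\xi_*=0$, rational scalings, and a rational separating polynomial that vanishes at $0$. No constants are then needed. \eop

Let $K:=2\sup_{\theta,\xi}\|Df_\theta^{-1}(\xi)\|\ge2$. We fix an odd $N\ge3$ so large that
\begin{equation}\label{e:kappa}
\kappa:=e^{-\gamma N/4}\quad\text{satisfies}\quad\kappa K^{r+1}\le1/8.
\end{equation}

A linear plant only responds to the times elapsed since past spikes, which are sums of consecutive intervals. We therefore rewrite the instructions using functions of the form
\[
\Phi_k(z):=-z+\sum_{m=1}^{N-1}\varphi_{i,m}(z+z_{k-1}+\dots+z_{k-m+1}),
\]
where $i\in\{1,\dots,N\}$ and $i\equiv k$ modulo $N$.

\begin{lem}\label{l:add}
There are smooth, compactly supported functions $\varphi_{i,m}$, affine in $\theta$, and a bound $B$ for $\Psi$ on $\mathbb B\times\{|E|\le\bar e\}$, with the following property. Suppose that, for all $k\ge1$,
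\begin{equation}\label{e:add}
\begin{gathered}
\Phi_k(z_k)+e_k=0,\qquad|e_k|\le\bar e,\\
z_k<1\ \text{ whenever }\ \Phi_k(1)<-\bar e.
\end{gathered}
\end{equation}
Then $(z_k)$ obeys the program from the third frame on. It does so from the first frame on if $|Z_0|\le B$ and $\Pi Z_0\in U$. Conversely, if all values are bounded by $B$ and $z_k$ obeys its instruction, then $\Phi_k(z_k)+e_k=0$.
\end{lem}

\pf Let $\Sigma_m$ be the argument of $\varphi_{i,m}$. Let $\operatorname{sat}$ be smooth, compactly supported, $1$-Lipschitz and equal to the identity on $[-B',B']$, with $B'$ chosen below. We represent (L) by
\[
\textstyle\sum_lb_l\big(\operatorname{sat}\Sigma_{l+1}-\operatorname{sat}\Sigma_l\big),
\]
and (T) by $\operatorname{sat}\Sigma_2-\operatorname{sat}\Sigma_1+G(\Sigma_1)$. We represent (U) by $\hat\phi(\Sigma_2)$, where $\hat\phi$ is $\phi\circ(\mathrm{id}+\phi)^{-1}$ times a compactly supported cutoff equal to $1$ on $[-B',B']$.

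When all $|\Sigma_m|\le B'$, the equation in \eqref{e:add} is equivalent to that of the instruction. For (U), write $\Sigma_2=v+\phi(v)$. The equation becomes $z_k=\phi(v)+e_k$, which means $v=z_{k-1}+e_k$. For (T), if $z_{k-1}\le1/4$, then $\Phi_k(1)\le-3/4$ and so $z_k<1$.

Regardless of $B'$ and of the other values, (U) gives $|z_k|\le\sup|\phi|+1$, and (L) and (T) give $|z_k|\le\sum_l|b_l||z_{k-l}|+\sup G+1$. By the first step of the program, all entries of the first frame, except the copies of the input, are therefore bounded independently of the input and of $B'$. All later frames are then bounded by a constant $B$ independent of $B'$. So is the first frame when its input lies in $U$. It remains to enlarge $B$ so that it bounds $\Psi$, and to take $B':=NB+1$. \eop

\subsection{Ideal impulse response}\label{ss:ideal}

The plant is time-invariant, so the position in the program must be stored in the intervals too. Choose an integer $A>B+1$ such that all $\varphi_{i,m}$ are supported in $[-A,A]$ and $\sum_m\max_i\sup|\varphi_{i,m}|\le A-1$. For $1\le i\le N$, let
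\begin{gather*}
\bar s_i:=100NA\,2^i,\qquad J_i:=[\bar s_i-2A,\bar s_i+2A],\\
\ell_i:=3A(N+1-i),\qquad H:=20NA,\qquad S:=2\bar s_N.
\end{gather*}
Extend $\bar s_i$ periodically, and let $\bar s_{i,m}:=\bar s_i+\dots+\bar s_{i-m+1}$. By uniqueness of binary expansions, for each $m<N$ the numbers $\bar s_{1,m},\dots,\bar s_{N,m}$ are at least $200NA$ apart. The same holds for the sums $\bar s_i+\bar s_j$ of distinct unordered pairs.

Choose a smooth function $w_{\mathrm c}$, equal to $H$ to the left of $J_N$ outside the sets $J_i$, and to $-H$ to the right of $J_N$. On each $J_i$, it has a well:
\[
w_{\mathrm c}(\bar s_i+z)\ \begin{cases}\ge\ell_i+A,&z\le-A,\\ =\ell_i-z,&|z|\le A,\\ \ge\ell_i-2A,&z\ge A,\ i<N.\end{cases}
\]
Choose also a smooth gate $w_{\mathrm g}$ with values in $[-\ell_1,0]$. It equals $-\ell_i$ within distance $4A$ of $\bar s_{i,2}$, and vanishes at distance more than $5A$ from all these points. For $1\le m<N$, let
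\[
w_m(s):=\textstyle\sum_{i=1}^N\varphi_{i,m}(s-\bar s_{i,m}),
\]
to which we add $w_{\mathrm c}$ if $m=1$ and $w_{\mathrm g}$ if $m=2$. Whatever their arguments, the terms of $w_1,\dots,w_{N-1}$ other than $w_{\mathrm c}$ add up to at most $H/5$ in absolute value. With a cutoff $\chi_1$ equal to $1$ on $[-\frac14,\frac14]$ and supported in $(-\frac12,\frac12)$, define
\[
W(t):=\frac1H\sum_{m=1}^{N-1}(-1)^{m-1}\chi_1(t-m)\,w_m\Big(\frac{t-m}{\delta}\Big).
\]

Let $\chi$ be a nonincreasing cutoff, equal to $1$ near $0$ and to $0$ on $[\frac12,\infty)$. Given an integer $M\ge N$, let $\psi$ be a cutoff that vanishes on $[M+\frac12,\infty)$ and on the windows $|t-m|\le m\delta S$, $1\le m\le M$. It equals $1$ on $[0,M+\frac14]$ outside the doubled windows, and its transitions are monotone. The \emph{ideal response} is
\begin{equation}\label{e:ideal}
h^\star:=\psi\cdot\big(\hv+\eta e^{-\gamma t}(\chi-e^{-\mu t})\big)+aW.
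\end{equation}
It is smooth on $[0,\infty)$, compactly supported, zero at $0$ and affine in $\theta$. The term in $\eta$ will both prevent chattering and ensure passivity. With $\mu':=\gamma+\mu$ and $\hr:=(1-\psi)(\eta e^{-\mu't}-\hv)$, we have
\begin{equation}\label{e:split}
h^\star=\hv+\eta e^{-\gamma t}\chi-\eta e^{-\mu't}+aW+\hr.
\end{equation}

Let $|\varphi|_\sharp:=\int_0^\infty(1+t)e^{\gamma t}(|\varphi|+|\dot\varphi|)$. Then $|W|_\sharp\le C_W$ independently of $\delta$. We choose the parameters in the following order, each sufficiently small or large given the previous ones:
\[
\eta\text{ small},\quad a\text{ small},\quad M\text{ large},\quad\delta\text{ small},\quad\mu\text{ large},
\]
with $a$ and $\delta$ rational. In particular, $a(1+C_W)/\eta$ is small. Since $\beta>\gamma$ and $\hv$ vanishes at the integers, we can also ensure $|\hr|_\sharp\le a/10$. Note that $e^{\gamma t}(aW+\hr)$ vanishes on $[0,\frac12]$, and each of its derivatives is bounded in $L^1$ uniformly in $\mu\ge1$. By \eqref{e:split},
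\begin{equation}\label{e:close}
\textstyle\int_0^\infty e^{\gamma t/2}|\dot h^\star-\dot\hv|\le C\eta.
\end{equation}
The difference $\tilde h:=h-h^\star$ between a mechanism and the ideal response is measured by
\[
\|\tilde h\|:=\sum_{i=0}^2\int_0^\infty\! e^{\gamma t/2}|\tilde h^{(i)}|+\sum_{i=0}^{r+1}\sup_{t\ge1/2}e^{\gamma t/2}|\tilde h^{(i)}(t)|.
\]

\subsection{All solutions execute the program}\label{ss:exec}

\begin{prop}\label{p:exec}
Consider a mechanism with $\|\tilde h\|$ small enough. For every solution in $\Xo$, after a shift of the index $k$ and for all large $k$,
\begin{equation}\label{e:code}
T_k=1+\delta(\bar s_k+z_k),\qquad|z_k|<A,
\end{equation}
where $(z_k)$ obeys the program with errors
\begin{equation}\label{e:err}
e_k=\tfrac Ha\big([\tilde h]_{k-1}+R_{k-1}\big)(T_k),\qquad|e_k|\le\bar e.
\end{equation}
This holds for all $k\ge1$ if the solution is launched, with small mismatch, from a past of the form \eqref{e:code} with values bounded by $B$ and with $\Pi Z_0\in U$.
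\end{prop}

\pf By \eqref{e:abel} and \eqref{e:Y}, the function $[\tilde h]_k+R_k$ and its derivative are as small as we wish. This holds for large $k$ in general, and for all $k\ge0$ in the launched case. We proceed in three steps.

\emph{Step 1: the intervals become $1+O(\eta)$.} By \eqref{e:split},
\[
Y_k(s)=P_k(s)+\eta[e^{-\gamma t}\chi]_k(s)-\eta\rho_ke^{-\mu's}+V_k(s),
\]
where $\rho_k:=[e^{-\mu't}]_k(0)\in[0,1]$. By \eqref{e:abel}, $|V_k|\le\eta/8$ and $|\dot V_k|\le C_1$, with $C_1$ independent of $\mu$. Likewise $P_k$, $[e^{-\gamma t}\chi]_k$ and their derivatives are bounded independently of the five parameters. The condition $\dot Y_{k-1}(T_k)\le0$ therefore gives $\eta\mu'\rho_{k-1}e^{-\mu'T_k}\le C+C_1$. For large $\mu$, we obtain
\[
\rho_k=1-\rho_{k-1}e^{-\mu'T_k}\ge1/2.
\]
In the launched case, $\rho_0\ge1/2$ because $T_0\ge1/2$. Hence
\[
\eta\rho_k(1-e^{-\mu's})\ge\tfrac\eta4\min\{1,\mu's\}\ge|V_k(s)-V_k(0)|.
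\]
As $Y_k(0)=0$, \eqref{e:capt} holds with $C\eta$ in place of $\eta$. By Lemma \ref{l:capt}, eventually $v_k\ge1/3$ and $|T_{k+1}-1|\le C\eta\le1/(4N)$. In the launched case this holds from $k=0$, since $v_0=(1-\lambda)^{-1}+O(\delta S)$.

\emph{Step 2: the intervals enter $[1-\delta S,1+\delta S]$.} After $N$ intervals as in Step 1, we have, at $s=T_{k+1}$,
\[
\Big|P_k(s)+\frac aHw_{\mathrm c}\Big(\frac{s-1}\delta\Big)\Big|\le\frac a2.
\]
Indeed $Y_k(s)=0$, the rest of $aW$ contributes at most $a/5$, $\hr$ contributes at most $a/10$, and the other terms are zero or negligible. Let $p_k:=P_k(0)$. Then $p_{k+1}=-P_k(T_{k+1})$ and $P_k(1)=-\lambda p_k$, and $P_k$ decreases near $1$. It follows that
\begin{align*}
&a/2\le p_{k+1}\le\lambda p_k&&\text{if }T_{k+1}<1-\delta S,\\
&\lambda p_k\le p_{k+1}\le-a/2&&\text{if }T_{k+1}>1+\delta S,\\
&|p_{k+1}|\le\lambda|p_k|+C\delta S&&\text{in all cases.}
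\end{align*}
With $C\delta S\le(1-\lambda)a/4$, the bound $|p_k|\le a/2$ is eventually reached and then persists. It excludes the first two cases. In the launched case it holds from the start, since $p_0=O(\delta S)$.

\emph{Step 3: the wells are visited in cyclic order.} Write $T_k=1+\delta s_k$. After $M$ intervals as in Step 2, $\psi$ vanishes at all the relevant arguments of $h^\star$. Thus, for $|s|\le S$,
\begin{multline}\label{e:rec}
\tfrac HaY_{k-1}(1+\delta s)\\=\sum_{m=1}^{N-1}w_m(s+s_{k-1}+\dots+s_{k-m+1})+e(s),
\end{multline}
where $|e(s)|\le\bar e$ and $e(s_k)=e_k$. Outside the wells $|w_{\mathrm c}|=H$, so \eqref{e:rec} cannot vanish there. Hence each $s_k$ lies in a well.

Suppose $s_{k-1}\in J_j$ and let $s\in J_i$. The gate $w_{\mathrm g}(s+s_{k-1})$ equals $-\ell_i$ if $i\equiv j+1$, equals $-\ell_j$ if $i\equiv j-1$, and is zero otherwise. The functions $\varphi_{\cdot,m}$ and the error contribute less than $A$ in total. If $i\le j<N$, then \eqref{e:rec} is greater than $\ell_i-2A-\ell_{i+1}-A=0$. So there is no zero before the well $i\equiv j+1$. In that well, write $s=\bar s_i+z$. Then \eqref{e:rec} is positive for $z\le-A$ and negative at $z=A$. By \eqref{e:first}, $s_k=\bar s_i+z_k$ with $|z_k|<A$, which proves \eqref{e:code}.

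After $N$ such steps, for $|z|\le A$, the argument of $w_m$ is within $NA$ of $\bar s_{i,m}$. Then \eqref{e:rec} equals $\Phi_k(z)+e(s)$, so \eqref{e:first} implies \eqref{e:add}, and Lemma \ref{l:add} applies. In the launched case, the past already provides all the preceding intervals required in Steps 2 and 3. \eop

\subsection{Approximation by mechanisms}\label{ss:fin}

Let $\tau_{i,m}:=m+\delta\bar s_{i,m}$. Let $\Lambda\varphi$ be the finite vector of the moments
\begin{equation}\label{e:mom}
\sum_{l\ge0}(-1)^l\,l^{\,j}\,\varphi^{(j')}(\tau_{i,m}+l\tau_{i,N}),
\end{equation}
where $1\le i,m\le N$, $0\le j\le r^2$ and $0\le j'\le r$. The map $\Lambda$ is linear, continuous for $\|\cdot\|$ and independent of $\theta$.

\begin{prop}\label{p:fin}
For $\theta\in\{0,1\}$, there are mechanisms with frequencies in $\pi\Q$, with $\Lambda\tilde h=0$ and with $\|\tilde h\|$ arbitrarily small. In case (P), their weights can be taken in $\mathbb F$.
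\end{prop}

\pf Let $\hat\varphi(\omega):=\int_0^\infty e^{\gamma t}\varphi(t)\sin(\omega t)\,dt$. We first show that $\hat h^\star(\omega)>0$ for all $\omega>0$. With $b:=\beta-\gamma$,
\[
\hat h_{\mathrm v}(\omega)=\frac{2b\omega}{(b^2+(\omega-\pi)^2)(b^2+(\omega+\pi)^2)}>0.
\]
The transform of $e^{-\gamma t}\chi$ is $\omega^{-1}\int(-\dot\chi)(1-\cos\omega t)\,dt$. It is at least $c\omega/(1+\omega^2)$, and equals $\omega^{-1}+O(\omega^{-3})$. For $\varphi=aW+\hr$, we have $|\hat\varphi|\le C|\varphi|_\sharp\,\omega/(1+\omega^2)$, and $\hat\varphi=O(\omega^{-3})$ uniformly in $\mu$, by integration by parts. So, with $C_2$ independent of $\mu$,
\[
\hat h^\star>\max\Big\{\frac{c\eta\omega}{2(1+\omega^2)},\ \frac\eta\omega-\frac{C_2}{\omega^3}\Big\}-\frac{\eta\omega}{\mu^2+\omega^2}.
\]
The second entry gives positivity when $\min\{\omega,\mu\}^2>2C_2/\eta$. The first gives it for the remaining $\omega$ when $\mu$ is large.

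Let $\phi_\omega(t):=e^{-\gamma t}\sin\omega t$, and let $\mathcal K$ be the convex cone of finite positive combinations of the $\phi_\omega$ with $\omega\in\pi\Q_{>0}$. Its elements are responses of mechanisms. For $\nu>0$, set
\[
h_\nu:=\frac2\pi\int_0^\infty\hat h^\star(\omega)e^{-\nu\omega^2}\phi_\omega\,d\omega.
\]
Then $e^{\gamma t}h_\nu$ is a Gaussian mollification of the odd extension of $e^{\gamma t}h^\star$. This extension is compactly supported, has a Lipschitz derivative, and is smooth away from $0$. Hence $\|h_\nu-h^\star\|\to0$ as $\nu\to0$. The map $\omega\mapsto\phi_\omega$ is continuous for $\|\cdot\|$ with polynomial growth, so Riemann sums converge to $h_\nu$. Thus $h^\star$ lies in the closure of $\mathcal K$.

We now match the moments, following the idea of \cite{yam}. We claim that $\Lambda h^\star$ is interior to $\Lambda\mathcal K$, relative to the span of this cone. Otherwise, some nonzero linear form $L$ on the span satisfies $L\Lambda h^\star=0$ and $L\Lambda\phi_\omega\ge0$ for all $\omega>0$. But then $L\Lambda h_\nu$ is positive and increases as $\nu\downarrow0$, which is a contradiction.

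So $\Lambda h^\star$ is interior to $\Lambda\mathcal P$, in the same sense, for some polytope $\mathcal P\subset\mathcal K$. Given a small $\tau>0$, take $h'\in\mathcal K$ so close to $h^\star$ that
\[
\Lambda h^\star+\tfrac{1-\tau}\tau\Lambda(h^\star-h')=\Lambda h''\quad\text{for some }h''\in\mathcal P.
\]
Then $h:=(1-\tau)h'+\tau h''$ is as required.

In case (P), $\gamma\in\pi\Q$ and the $\tau_{i,m}$ are rational. Summing geometric series and their derivatives shows that the $\Lambda\phi_\omega$, $\omega\in\pi\Q$, have entries in $\mathbb F$. Near the points in \eqref{e:mom}, $h^\star=aW$ has rational Taylor coefficients, so $\Lambda h^\star$ is rational. With the frequencies fixed, the admissible weights form a nonempty open subset of an affine space defined over $\mathbb F$. Such a set contains a point with entries in $\mathbb F$. \eop

\subsection{Main result}\label{ss:main}

The following statement is in the original time unit.

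\begin{thm}\label{t:univ}
Let $\alpha\in(0,2)$, $\varepsilon>0$ and $r\in\Z_{>0}$, and let $f_\theta$ and $U$ satisfy (A). There are $n\in\Z_{>0}$, rational frequencies and vectors $c^0,c^1\in\R_{\ge0}^n$ such that, for all $\theta\in(0,1)$ and $I>0$, the weights $(1-\theta)c^0+\theta c^1$ define a mechanism for which:
\begin{enumerate}
\item[(i)] $\mathrm d_1\le\varepsilon$;
\item[(ii)] $\mathcal H$ realizes $(g_\theta,U)$, where $g_\theta$ is a $C^r$ diffeomorphism, continuous in $\theta$, with $\|g_\theta-f_\theta\|_{C^r}\le\varepsilon$.
\end{enumerate}
In case (P), we can also ensure that $c^0,c^1\in\mathbb F^n$, that $|g_\theta(\xi)-f_\theta(\xi)|\le|\xi|^r$, and that the hybrid limit cycle of the fixed point $0$ does not depend on $\theta$.
\end{thm}

\pf Take the mechanisms of Proposition \ref{p:fin} for $\theta=0$ and $\theta=1$, and form the convex combinations of their responses. Since $h^\star$ is affine in $\theta$, we have $\Lambda\tilde h=0$ and $\|\tilde h\|$ as small as we wish, for all $\theta$. Item (i) follows from \eqref{e:close}. In Steps 1 and 2, the constants $C$ do not depend on $\tilde h$.

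\emph{Step 1: construction of $g$.} Consider frames $Z_0,Z_{-1},\dots$ bounded by $A$, with intervals given by \eqref{e:code}. Let $\mathcal E(Z_0,Z_{-1},\dots)\in\R^N$ have the entries
\begin{equation}\label{e:E}
\frac Ha\sum_{m\ge1}(-1)^{m-1}\tilde h(T_k+\dots+T_{k-m+1})
\end{equation}
for $-N<k\le0$. In the $m$-th term, $\tilde h$ and its first $r+1$ derivatives are bounded by $\|\tilde h\|e^{-\gamma m/4}$. That term involves $Z_{-l}$ only if $m>(l-1)N$. Therefore
\begin{equation}\label{e:lip}
|\mathcal E(Z)-\mathcal E(Z')|\le C\|\tilde h\|\sum_{l\ge0}\kappa^l|Z_{-l}-Z'_{-l}|.
\end{equation}

Let $\mathcal U$ be the set of maps $F:\mathbb B\to\R^N$ with $\|F\|_{C^{r+1}}\le\bar e_1$, where $\bar e_1\le\bar e$. For $F\in\mathcal U$, put $X_F(\xi):=\Psi(\xi,F(\xi))$ and $g_F:=\Pi X_F$. By Lemma \ref{l:prog}(iii), if $\bar e_1$ is small, then $g_F$ is a diffeomorphism of $\mathbb B$, it is as $C^{r+1}$-close to $f$ as desired, and $\|Dg_F^{-1}\|\le K$. Define
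\[
\mathcal TF:=\mathcal E\big(X_F,\ X_F\circ g_F^{-1},\ X_F\circ g_F^{-2},\dots\big).
\]
The chain rule and induction give $\|D^ig_F^{-l}\|\le CK^{il}$ for $1\le i\le r+1$. So the $m$-th term of $\mathcal TF$ has $C^{r+1}$ norm at most $C\|\tilde h\|(\kappa K^{r+1})^{m/N}$. By \eqref{e:kappa}, $\mathcal T\mathcal U\subset\mathcal U$ for small $\|\tilde h\|$. Moreover,
\[
\|g_F^{-l}-g_{F'}^{-l}\|_{C^0}\le CK^l\|F-F'\|_{C^0},
\]
so $\mathcal T$ is a contraction in $C^0$ by \eqref{e:lip}. The iterates $\mathcal T^j0$ converge uniformly in $(\theta,\xi)$, and in $C^r$ by the Arzel\`a--Ascoli theorem. Their limit satisfies $F=\mathcal TF$. We set $X:=X_F$ and $g:=g_F$, extended by the identity outside $\mathbb B$. By Lemma \ref{l:prog}, $g(U)\subset U^-$.

For $\xi\in U$, let $\mathsf P(\xi)$ be the past with frames $X(g^{j-1}(\xi))$, $j\le0$. If $\xi\in g(U)$, its last frame obeys the program with the errors \eqref{e:E}, because $F=\mathcal TF$. By Lemma \ref{l:add} and \eqref{e:rec}, this past is then consistent.

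\emph{Step 2: all solutions follow $g$.} Consider a solution in $\Xo$. By Proposition \ref{p:exec} and Lemma \ref{l:prog}, we can number its frames so that
\[
Z_j=\Psi(\xi_{j-1},E_j),\qquad\xi_j=\Pi Z_j\in U^-
\]
for all $j\ge1$, with $\xi_0\in U$. By \eqref{e:code}, the $\xi_j$ are readouts as in Definition \ref{d:real}. Now overwrite the frames of index $j\le0$ by those of $\mathsf P(\xi_0)$. By \eqref{e:err} and the decay of $\tilde h$ and $R_k$, there is $\Delta'$ such that
\[
|E_j-\mathcal E(Z_j,Z_{j-1},\dots)|\le\Delta'\kappa^j,\qquad j\ge1.
\]
For a solution launched from $\mathsf P(\xi_0)$ with small mismatch $\Delta$, no renumbering or overwriting is needed, and $\Delta'=CC_h\Delta$.

Let $D_j:=|E_j-F(\xi_{j-1})|$ for $j\ge1$, and $D_j:=0$ otherwise. Then $|Z_j-X(\xi_{j-1})|\le CD_j$, and in particular $|\xi_j-g(\xi_{j-1})|\le CD_j$. It follows that
\[
|Z_{j-l}-X(g^{-l}(\xi_{j-1}))|\le C\sum_{i=0}^lK^{l-i}D_{j-i}.
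\]
Using $F=\mathcal TF$, \eqref{e:lip} and \eqref{e:kappa}, we obtain
\[
D_j\le C\|\tilde h\|\sum_{i\ge0}\kappa^iD_{j-i}+\Delta'\kappa^j.
\]
If $C\|\tilde h\|\le1/4$, this gives $D_j\le2\Delta'(2\kappa)^j$. As $2\kappa K\le1/4$, the points $g^{-j}(\xi_j)$ converge to some $\xi$, and for $j\ge0$,
\begin{equation}\label{e:track}
|\xi_j-g^j(\xi)|\le C\sum_{i>j}K^{i-j}D_i\le C\Delta'(2\kappa)^j.
\end{equation}
The same bound holds for $|Z_{j+1}-X(g^j(\xi))|$. For large $j$, $g^j(\xi)\in U$, so moving $t_0$ forward gives Definition \ref{d:real}(i). Launching from $\mathsf P(\xi_0)$ with $\xi_0\in g(U)$ and $\Delta=0$ gives Definition \ref{d:real}(ii).

\emph{Step 3: limit cycles.} Let $\xi^*\in U$ be a periodic point of $g$. By Step 2, Lemma \ref{l:state} applies to $\mathsf P(\xi^*)$ and yields a cycle $\mathcal O$. The wells are disjoint, so the intervals determine the division into frames. Distinct orbits therefore give distinct cycles. Conversely, for a periodic solution, $Z_j-X(\xi_{j-1})$ is eventually periodic and tends to zero, so it eventually vanishes. The solution then has the intervals of a periodic orbit of $g$, and its range is $\pm\mathcal O$ by Lemma \ref{l:state}(i).

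If the orbit of $\xi^*$ is stable, then $\mathcal O$ is stable by \eqref{e:track} and Lemma \ref{l:state}(ii). Suppose conversely that $\mathcal O$ is stable. Points $\xi$ near $\xi^*$ belong to $g(U)$, and the state produced by $\mathsf P(\xi)$ is continuous in $\xi$. By Lemma \ref{l:state}(iii), the readouts $g^j(\xi)$ remain near the orbit of $\xi^*$, which is thus stable. If $\xi^*$ is fixed, then $\mathcal O=-\mathcal O$ because $N$ is odd, and Lemma \ref{l:state}(i) completes Definition \ref{d:real}(iii).

\emph{Step 4: case (P).} We show that $\mathcal T0$ has zero $r$-jet at the origin. Composition with $f^{-1}$ acts on $r$-jets as the identity plus an operator that raises the order of vanishing. Hence the $r$-jet of $X_0\circ f^{-l}$ is a polynomial in $l$ of degree less than $r$, with zero constant term in $\xi$.

In \eqref{e:E}, take $k\equiv i$ and write $m=m_0+lN$ with $1\le m_0\le N$. The argument of $\tilde h$ is $\tau_{i,m_0}+l\tau_{i,N}$ plus a function of $\xi$ that vanishes at $0$. By summation over frames, the $r$-jet of this function is a polynomial in $l$ of degree at most $r$. Expanding $\tilde h$, each Taylor coefficient of $\mathcal T0$ of order at most $r$ is a linear combination of the moments \eqref{e:mom} of $\tilde h$. These vanish.

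If an element of $\mathcal U$ has zero $r$-jet at $0$, its image under $\mathcal T$ has the same $r$-jet as $\mathcal T0$. So all iterates, and their limit $F$, have zero $r$-jet. Taylor's formula gives $|g(\xi)-f(\xi)|\le|\xi|^r$ for small $\bar e_1$. Finally, the cycle of $0$ has the intervals $1+\delta\bar s_k$, and the equations for $q$ in \eqref{e:mech} do not involve the weights. This cycle is therefore independent of $\theta$. \eop

\section{Consequences for hybrid limit cycles}\label{s:cons}

\subsection{Existence, uniqueness and stability can each fail}

\begin{cor}\label{c:fail}
For all $\alpha\in(0,2)$, $\varepsilon>0$ and $m\in\Z_{>0}$, each of the following occurs in $\Xo$ for some mechanism with $\mathrm d_1\le\varepsilon$.
\begin{enumerate}
\item[(i)] There is no hybrid limit cycle.
\item[(ii)] There are exactly $m$ hybrid limit cycles. All are stable, and every solution converges to one of them.
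\item[(iii)] There are infinitely many hybrid limit cycles, and none is stable.
\end{enumerate}
\end{cor}

\pf We apply Theorem \ref{t:univ} with $r=2$, reducing $\varepsilon$ if necessary.

\emph{(i)} Let $U:=\{\frac12\le|\xi|\le\frac32\}\subset\R^2$, and let $f_\theta$ be given near $U$, in polar coordinates, by $(\rho,\vartheta)\mapsto(\frac{1+\rho}2,\vartheta+\theta)$. By persistence of normally hyperbolic manifolds \cite{hps}, the maximal invariant set of $g_\theta$ in $U$ is a circle that depends continuously on $\theta$. The rotation number on this circle is continuous in $\theta$ and equals $\theta/(2\pi)+O(\varepsilon)$. It is thus irrational for some $\theta\in(0,1)$, and then $g_\theta$ has no periodic point in $U$.

\emph{(ii)} Let $U\subset\R$ consist of $m$ disjoint intervals, each of which $f$ contracts into its own interior.

\emph{(iii)} Let $U\subset\R^2$ be a trapping region of a Plykin attractor \cite{kh}. Its maximal invariant set is hyperbolic and contains infinitely many periodic orbits, all saddles. These properties persist under $C^1$-small perturbations. \eop

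\subsection{Asymptotic stability is undecidable}

The next result is the variant of \cite{korda,sll} announced in the introduction.

\begin{prop}\label{p:map}
For every recursively enumerable $\mathcal S\subset\Z_{>0}$, there are $r$, a ball $U$ centered at $0$ and maps $f_\theta$ as in (A) and (P) with the following property. Let $k\in\Z_{>0}$, and let $g$ satisfy $|g(\xi)-f_{1/k}(\xi)|\le|\xi|^r$ on $U$. If $k\notin\mathcal S$, then $0$ is Lyapunov stable for $g$ and attracts all of $U$. If $k\in\mathcal S$, then $0$ is not Lyapunov stable.
\end{prop}

\pf Take $Q$ from (F2), let $D\ge1$ bound its degree, and set $p:=6D+7$ and $r:=32p+1$. For $\xi=(\xi_0,\dots,\xi_m)\in\mathbb C^{m+1}\setminus\{0\}$, let $\rho:=|\xi|^2$, $\zeta:=\xi/|\xi|$ and $\varpi_i:=|\zeta_i|^2$. Let $\tilde Q(\varpi):=\varpi_0^DQ(\varpi_1/\varpi_0,\dots,\varpi_m/\varpi_0)$, which is a polynomial. For a small rational $\rho_*>0$, define
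\begin{align*}
R&:=\textstyle\sum_{i=1}^m(\im\zeta_i)^2+\tilde Q(\varpi)^2+(\theta\varpi_m-\varpi_0)^2,\\
\Gamma&:=\varpi_0-\frac{\rho}{\rho_*}-\frac{\rho R}{(\im\zeta_0)^2+\rho^{2p}},\\
\tau&:=\rho^{6p}\big((\im\zeta_0)^2+\rho^{2p}\big),\\
f_\theta(\xi)_i&:=\big(1+\tau\rho^{2p+1}\Gamma+\mathrm i\,\tau\varpi_i\big)\xi_i.
\end{align*}
All denominators cancel, so $f_\theta(\xi)$ is a rational polynomial in $\theta$ and the real coordinates of $\xi$, tangent to the identity. Let $U:=\{\rho\le2\rho_*\}$. Cutting off $f_\theta-\mathrm{id}$ between $\rho=3\rho_*$ and $\rho=4\rho_*$ gives a map that is $C^1$-close to the identity, hence a diffeomorphism.

We have $\rho^{8p}\le\tau\le2\rho^{6p}$, so $|\xi|^r\le\tau^2|\xi|$. Also $|\rho^{2p+1}\Gamma|\le C\rho^2$. One step of $g$, or of $f_\theta$, therefore satisfies
\begin{equation}\label{e:step}
\begin{aligned}
\log\rho^+&=\log\rho+2\tau\rho^{2p+1}\big(\Gamma+O(\rho^2)\big),\\
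\zeta^+&=\Theta_\tau\zeta+O(\tau^2),
\end{aligned}
\end{equation}
where $(\Theta_s\zeta)_i:=e^{\mathrm i\varpi_is}\zeta_i$. The constants do not depend on $\theta$ or $\rho_*$. As $\Gamma\le-\frac12$ for $\rho\ge\frac32\rho_*$, both maps send $U$ into its interior.

The flow $\Theta_s$ is $(1+2s)$-Lipschitz on the unit sphere for $s\ge0$. Along an orbit of $g$, with values $\rho_l,\tau_l,\zeta^{(l)}$ and accumulated time $s_j:=\sum_{l<j}\tau_l$, we thus have
\begin{equation}\label{e:dev}
|\zeta^{(j)}-\Theta_{s_j}\zeta^{(0)}|\le C\sum_{l<j}(1+s_j-s_l)\tau_l^2.
\end{equation}

\emph{Case $k\notin\mathcal S$.} Start in $U$ at $\rho=\bar\rho>0$. It suffices to show that $\log\rho$ drops by at least $\bar\rho^{10p+2}$ after finitely many steps, during which $\rho\le2\bar\rho$. If $\varpi_0\le\bar\rho$, then $\Gamma\le-\bar\rho$ and one step is enough.

Otherwise, follow the orbit until $s_j$ exceeds $7/\bar\rho$. Meanwhile $\rho=\bar\rho(1+O(\bar\rho))$, and \eqref{e:dev} is $O(\bar\rho^{6p-2})$. There are two times in $[0,2\pi/\bar\rho]$, a distance $\pi/\varpi_0$ apart, at which $\im(\Theta_s\zeta^{(0)})_0=0$. We claim that $R(\Theta_s\zeta^{(0)})\ge\bar\rho^{6D+4}$ at one of them, say $s^*$.

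Suppose not. Let $\nu_i:=\varpi_i/\varpi_0\in[0,1/\bar\rho]$, evaluated at $\zeta^{(0)}$, and let $\nu'$ be the nearest integer vector. Comparing $\im\zeta_i$ at the two times gives $\sqrt{\varpi_i}\,|\sin\pi\nu_i|\le2\bar\rho^{3D+2}$. Since $\varpi_i\ge\bar\rho|\nu_i-\nu_i'|$ and $|\sin\pi\nu_i|\ge2|\nu_i-\nu_i'|$, we get $|\nu_i-\nu_i'|\le\bar\rho^{2D+1}$. The second term of $R$ gives $|Q(\nu)|\le\bar\rho^{2D+2}$. Hence $|Q(\nu')|\le C\bar\rho^{D+2}<1$, so $Q(\nu')=0$. The third term gives $|\nu_m/k-1|\le\bar\rho^{3D+1}$. Hence $k\le2/\bar\rho$ and $\nu_m'=k$. This contradicts $k\notin\mathcal S$, and proves the claim.

The steps with $s_l\in[s^*,s^*+\bar\rho^p]$ have total duration at least $\bar\rho^p/2$. On them, $|\zeta^{(l)}-\Theta_{s^*}\zeta^{(0)}|\le2\bar\rho^p$, so $\Gamma\le-c\bar\rho^{6D+5-2p}$. They contribute at most $-c\bar\rho^{-2}$ to $\sum_l\tau_l\Gamma_l$. As $\Gamma\le1$, the positive contributions total at most $8/\bar\rho$. By \eqref{e:step}, $\log\rho$ drops by at least $\bar\rho^{2p}$ if $\rho_*$ is small, independently of $k$.

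\emph{Case $k\in\mathcal S$.} Constants may now depend on $k$ and $\rho_*$. Take a root $\nu$ with $\nu_m=k$, put $\nu_0:=1$, and let $\zeta^*_i:=(\nu_i/\sum_l\nu_l)^{1/2}$. On the circle $\{\Theta_s\zeta^*\}$, the last two terms of $R$ vanish and $|\im\zeta_i|\le\nu_i^{3/2}|\im\zeta_0|$. Within distance $\rho^p$ of this circle, we thus have $R\le C((\im\zeta_0)^2+\rho^{2p})$. So there is $\rho^\dagger>0$ such that, at those points with $\rho\le\rho^\dagger$, we have $\Gamma\ge c$ and
\begin{equation}\label{e:grow}
\rho^+-\rho\ge c\,\tau\rho^{2p+2}.
\end{equation}
Start with $\zeta=\zeta^*$ and $\rho$ arbitrarily small. If \eqref{e:grow} holds at all steps $l<j$, then $s_j-s_l\le C\rho_l^{-2p-2}$, and \eqref{e:dev} is at most
\[
C\sum_{l<j}\rho_l^{2p-4}(\rho_{l+1}-\rho_l)\le C\rho_j^{2p-3}\le\rho_j^p,
\]
provided $\rho^\dagger$ is small. By induction, \eqref{e:grow} holds until $\rho$ exceeds $\rho^\dagger$, which it therefore does. \eop

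\begin{thm}\label{t:und}
Let $\alpha\in(0,2)$ be rational, $\varepsilon>0$, $I>0$, and let $\mathcal S\subset\Z_{>0}$ be recursively enumerable. There are $n$, rational frequencies, $c^0,c^1\in\mathbb F^n$ and a set $\mathcal O$ with the following properties. For every integer $k\ge2$, the weights $(1-\frac1k)c^0+\frac1kc^1$ define a mechanism with $\mathrm d_1\le\varepsilon$ that has $\mathcal O$ as a hybrid limit cycle, and:
\begin{enumerate}
\item[(i)] if $k\notin\mathcal S$, then $\mathcal O$ is globally asymptotically stable on $\Xo$;
\item[(ii)] if $k\in\mathcal S$, then $\mathcal O$ is not stable.
\end{enumerate}
In particular, for some fixed number of modes, no algorithm decides stability, local asymptotic stability or global asymptotic stability on $\Xo$ of a given hybrid limit cycle.
\end{thm}

\pf Apply Theorem \ref{t:univ}, case (P), to the data of Proposition \ref{p:map}, and let $\mathcal O$ be the cycle of the fixed point $0$. Items (i) and (ii) follow from Proposition \ref{p:map} and Definition \ref{d:real}(i),(iii). For the last claim, let $\mathcal S$ be the halting set. \eop

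\begin{rem}
Theorem \ref{t:und} relies on a non-hyperbolic cycle. It does not address the decidability of the exponential stability property of \cite[Definition 2]{pph}. Also, our results do not conflict with the robustness noted in \cite{pph}, which guarantees that perturbed solutions stay near the nominal cycle. The realized dynamics lives in variations of the intervals of order $\delta$, and $\delta$ is small.
\end{rem}

\section{Conclusion}

For the linear mechanisms \eqref{e:mech}, the unique, globally attractive rhythm of the spiking pendulum survives errors that are small in the acceleration response. Under errors that are small only in the velocity response, the spike times can follow any smooth invertible dynamics as in (A), up to a small perturbation, from all initial states other than rest. Passivity, collocation and a small gain from torque to velocity error therefore do not guarantee a periodic rhythm, and no algorithmic test of asymptotic stability can be both necessary and sufficient on this class. We have not estimated the number of modes that the construction needs. Determining what is possible with few modes, or with bursts of a fixed positive duration, remains open.

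\begin{thebibliography}{99}
\bibitem{schm} R. Schmetterling, F. Forni, A. Franci, and R. Sepulchre, ``Neuromorphic control of a pendulum,'' \emph{IEEE Control Systems Letters}, vol. 8, pp. 1235--1240, 2024.
\bibitem{pph} E. Petri, R. Postoyan, and W.P.M.H. Heemels, ``Rhythmic neuromorphic control of a pendulum: A hybrid systems analysis,'' in \emph{IEEE Conference on Decision and Control}, 2025, pp. 19--24.
\bibitem{med} T. Medvedeva, A. Franci, and F. Casta\~nos, ``Formalizing neuromorphic control systems: A general proposal and a rhythmic case study,'' arXiv:2506.10203, 2025.
\bibitem{wu} D. Wu and A. Cecconi, ``On orbital stability of a neuromorphic controlled pendulum,'' arXiv:2612.03506, 2026.
\bibitem{cec} A. Cecconi, M. Bin, L. Marconi, and R. Sepulchre, ``Event-based analysis of neuromorphic feedback systems,'' arXiv:2611.13832, 2026.
\bibitem{astrom} K.J. \AA str\"om, ``Oscillations in systems with relay feedback,'' in \emph{Adaptive Control, Filtering, and Signal Processing}. Springer, 1995.
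\bibitem{gmd} J.M. Gon\c calves, A. Megretski, and M.A. Dahleh, ``Global stability of relay feedback systems,'' \emph{IEEE Transactions on Automatic Control}, vol. 46, 2001.
\bibitem{cook} P.A. Cook, ``Simple feedback systems with chaotic behaviour,'' \emph{Systems \& Control Letters}, vol. 6, 1985.
\bibitem{klin} V. Klinshov, L. L\"ucken, D. Shchapin, V. Nekorkin, and S. Yanchuk, ``Multistable jittering in oscillators with pulsatile delayed feedback,'' \emph{Physical Review Letters}, vol. 114, 2015.
\bibitem{maass} W. Maass, ``Lower bounds for the computational power of networks of spiking neurons,'' \emph{Neural Computation}, vol. 8, 1996.
\bibitem{stel} F. Stelzer and S. Yanchuk, ``Emulating complex networks with a single delay differential equation,'' arXiv:2012.12222, 2020.
\bibitem{cai} W. Cai \emph{et al.}, ``Reconstructing spiking neural networks using a single neuron with autapses,'' arXiv:2603.24692, 2026.
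\bibitem{pol} P. Pol\'a\v cik, ``High-dimensional $\omega$-limit sets and chaos in scalar parabolic equations,'' \emph{Journal of Differential Equations}, vol. 119, 1995.
\bibitem{fm} T. Faria and L.T. Magalh\~aes, ``Realisation of ordinary differential equations by retarded functional differential equations in neighbourhoods of equilibrium points,'' \emph{Proceedings of the Royal Society of Edinburgh A}, vol. 125, 1995.
\bibitem{korda} M. Korda, ``Lyapunov stability of polynomial vector fields is undecidable,'' arXiv:2609.22058, 2026.
\bibitem{sll} I.O. Shevchenko, J. Liu, and X. Liu, ``Global asymptotic stability of homogeneous polynomial vector fields is undecidable,'' arXiv:2610.12434, 2026.
\bibitem{nest} Yu.V. Nesterenko, ``Modular functions and transcendence questions,'' \emph{Sbornik: Mathematics}, vol. 187, 1996.
\bibitem{gst} R. Goebel, R.G. Sanfelice, and A.R. Teel, \emph{Hybrid Dynamical Systems: Modeling, Stability, and Robustness}. Princeton University Press, 2012.
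\bibitem{mat} Yu.V. Matiyasevich, \emph{Hilbert's Tenth Problem}. MIT Press, 1993.
\bibitem{yam} H. Yamabe, ``On an extension of the Helly's theorem,'' \emph{Osaka Mathematical Journal}, vol. 2, 1950.
\bibitem{hps} M.W. Hirsch, C.C. Pugh, and M. Shub, \emph{Invariant Manifolds}. Springer, 1977.
\bibitem{kh} A. Katok and B. Hasselblatt, \emph{Introduction to the Modern Theory of Dynamical Systems}. Cambridge University Press, 1995.
\end{thebibliography}

\end{document}
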